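# Admissible highly private tests for contingency tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many differentially private tests for contingency tables are available, and we ask which of them can be uniformly improved. We work with Gaussian differential privacy in the high-privacy regime, where the privacy parameter is proportional to $n^{-1/2}$. The number $d$ of cells is fixed, the cell probabilities are positive, and tests are compared by their limiting local power. We prove that a private goodness-of-fit test is admissible if and only if it is asymptotically equivalent to adding one Gaussian noise to a maximum of shifted linear contrasts, each of which has the full permitted sensitivity. These tests form a minimal complete class, which gives a private counterpart of the Birnbaum–Stein theorem. The characterization extends to independence and other smooth null models for invariant tests, meaning those whose local power is free of the local nuisance parameter. We also show that one release, however designed, supports at most $d(d-1)$ pairwise non-nested admissible invariant tests. If the release is a table with additive noise of any distribution, every nontrivial admissible invariant test is one-sided and linear. For the Gaussian-perturbed table, the one-sided McNemar test is admissible and the $\chi^2$ tests are not.

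**KEYWORDS**
admissibility, complete class, Gaussian differential privacy, goodness-of-fit test, independence test

## 1 | INTRODUCTION

When a contingency table is built from confidential records, a test reported from it can leak information about individuals. Differential privacy (DP) limits the leak by requiring randomization (Dwork et al., 2006), and one must decide where the randomness should enter. Noise can be added to the cell counts (Gaboardi et al., 2016; Kim et al., 2023; Rogers & Kifer, 2017; Wang et al., 2015) or to a test statistic (Uhler et al., 2013). One can also work with the number of records that must change to reverse a decision (Johnson & Shmatikov, 2013).

Jung and Kwak (2024) took the first route under Gaussian differential privacy (GDP). In their *high-privacy regime*, the privacy parameter is proportional to $n^{-1/2}$, so that the noise and the sampling error have the same order. They proposed large-sample tests for goodness of fit (GOF), independence and equality of paired proportions.

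A correctly calibrated test may still waste power. Without privacy, the basic result on this question is due to Birnbaum (1955) and Stein (1956). For a simple null hypothesis in the limiting Gaussian model, the admissible tests are exactly those with convex acceptance regions. This supports Pearson's test and describes all of its legitimate competitors.

In this paper, we obtain the corresponding result for highly private tests on tables of fixed size, compared by their limiting local power. The competition includes every GDP test, with no restriction on the mechanism.

- For GOF, the admissible tests are exactly those that add a single Gaussian noise to a convex statistic whose sensitivity bound is attained at every point (Theorem 1).
- For smooth composite null hypotheses, the same description holds for tests whose local power is free of the local nuisance parameter. If that power is continuous along the null model, one admissible test dominates the given test at all null points simultaneously (Theorem 2).
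- Within this class of tests, no release supports more than $d(d-1)$ pairwise non-nested admissible tests. A table with additive noise supports no admissible two-sided or omnibus test (Theorem 3).

Earlier optimality results are of a different kind. Awan and Slavković (2020) found optimal one-sided and two-sided private tests for binomial data, and Awan and Vadhan (2023) extended the one-sided theory to a family of privacy notions that includes GDP. These are the closest precedents of Theorem 1, and they correspond to $d=2$. Canonne et al. (2019) determined the sample complexity of simple hypotheses up to constant factors, and Acharya et al. (2018) did so for worst-case GOF testing. Chen et al. (2026) obtained asymptotically efficient GDP tests for simple and monotone likelihood ratio hypotheses when the privacy noise is negligible to first order. Brenner and Nissim (2014) showed that no histogram mechanism is optimal for all users, whereas Theorem 3 concerns the weaker demand of admissibility. To our knowledge, admissible private tests have not been characterized for any table with more than two cells.

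Section 1.1 collects the facts about GDP that we use. Section 2 states the main results, Section 3 applies them to specific tests, and Section 4 discusses their scope. All proofs are in Appendix A.

### 1.1 | GDP and related notions

Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. Throughout, $Z$ is a standard normal variable independent of everything else.

Two datasets of $n$ records are neighbours if they differ in one record. A randomized release is $\mu$-GDP (Dong et al., 2022) if, for every yes-or-no decision based on it, the probabilities $a$ and $a'$ of 'yes' under two neighbouring datasets satisfy

$$a'\le \Theta_\mu(a):=\Phi\{\Phi^{-1}(a)+\mu\}. \tag{1}$$

The function $\Theta_\mu$ is strictly concave on $[0,1]$ and fixes both endpoints. A test is $\mu$-GDP if its decision is a $\mu$-GDP release. This holds exactly when its rejection probability satisfies (1) (Awan & Vadhan, 2023).

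We use three facts from Dong et al. (2022). First, if a statistic changes by at most one between neighbours, then adding $Z/\mu$ makes it $\mu$-GDP. Second, post-processing preserves GDP. Third, a $\mu_1$-GDP release followed by an adaptively chosen $\mu_2$-GDP release is $(\mu_1^2+\mu_2^2)^{1/2}$-GDP.

## 2 | ADMISSIBLE PRIVATE TESTS FOR CONTINGENCY TABLES

Fix $d\ge2$ and $\mu_0>0$, and let $\mathcal S_d$ be the set of probability vectors with $d$ positive entries. The data are $n$ independent and identically distributed records, and $x$ is their multinomial table of counts. A *highly private* test or release is a sequence, indexed by $n$, whose $n$th member is $\mu_n$-GDP with $\mu_n=\mu_0/\sqrt n$. An example is the Gaussian-perturbed table

$$u=x+z,\qquad z\sim N_d(0,n\sigma^2\mathbf I_d),\qquad \sigma^2=2/\mu_0^2. \tag{2}$$

On $V=\{h\in\mathbb R^d:\sum_i h_i=0\}$ we use the dual pair of norms

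$$\|h\|=\tfrac12\sum_i|h_i|,\qquad \operatorname{osc}(g)=\max_i g_i-\min_i g_i.$$

Thus $\|x-x'\|$ is the number of records that must change to turn $x$ into $x'$, and $\operatorname{osc}(g)$ is the sensitivity of the contrast $g^\top x$. The Euclidean norm is written $|\cdot|$.

A *smooth null model* is an embedded $C^2$ submanifold $\mathcal N\subset\mathcal S_d$ of dimension less than $d-1$. Its tangent space at $p$ is $T_p\subsetneq V$. A single point is allowed, in which case $T_p=\{0\}$.

The *local power* of a test at $p\in\mathcal N$ is

$$\beta_p(h)=\lim_{n\to\infty}P_{p+h/\sqrt n}(\text{reject}),\qquad h\in V.$$

We consider tests for which this limit exists. By Lemma 1, it always exists along a subsequence, and every subsequential limit is the local power of some highly private test.

A test with local power $\beta'_p$ *dominates* one with local power $\beta_p$ at $p$ if

$$\beta'_p\le\beta_p\ \text{ on } T_p\qquad\text{and}\qquad \beta'_p\ge\beta_p\ \text{ on } V\setminus T_p.$$

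The domination is *strict* if $\beta_p'\ne\beta_p$. A highly private test is *admissible at $p$* if no highly private test strictly dominates it there. It is *trivial* if $\beta_p\equiv0$ or $\beta_p\equiv1$.

Let

$$\mathcal G_p=\{g\in V: g\perp T_p,\ \operatorname{osc}(g)=1\}.$$

Given a subset $\mathcal G\subset\mathcal G_p$ and a function $c:\mathcal G\to\mathbb R$, the *maximum-contrast test at $p$* rejects when

$$\sup_{g\in\mathcal G}\big\{g^\top(x-np)-\sqrt n\,c(g)\big\}+Z/\mu_n>0. \tag{3}$$

The supremum has sensitivity at most one, so this test is highly private. The two trivial tests arise when $\mathcal G$ is empty and when $c$ is unbounded below.

### 2.1 | Admissible GOF tests

> **Theorem 1.** Let $\mathcal N=\{p\}$ with $p\in\mathcal S_d$. Every maximum-contrast test is admissible, and every highly private test is dominated by a maximum-contrast test. Consequently, a highly private test is admissible if and only if it has the local power of a maximum-contrast test.

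In the language of decision theory, the tests (3) form a minimal complete class, up to equality of local power. They have three features. The statistic is convex in the table. A single noise is added, after the maximum has been taken. Finally, every contrast has sensitivity exactly one, so no part of the privacy budget is left unused at any table.

The main difficulty is convexity. In the classical problem, a Bayes test thresholds a mixture of likelihood ratios, and that mixture is convex. The constraint (1) ties together the decisions at different tables, so a private Bayes test cannot be found point by point. We represent it as a level set of an isotonic regression in Gaussian space, and show that this regression preserves convexity.

### 2.2 | Admissible independence tests

The independence model for an $r\times c$ table is a smooth null model, as is any nonsaturated log-linear model. Here $T_p$ consists of the local changes in the nuisance parameters.

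Call a test *invariant at $p$* if $\beta_p(h+t)=\beta_p(h)$ for all $h\in V$ and $t\in T_p$. Every GOF test is invariant, and so are the $\chi^2$ tests of independence considered in Section 3.1.

> **Theorem 2.** Let $\mathcal N$ be a smooth null model.
>
> (a) Fix $p\in\mathcal N$. Every maximum-contrast test at $p$ is admissible at $p$, and every highly private test that is invariant at $p$ is dominated there by one of them. Hence an invariant test is admissible at $p$ if and only if it has the local power of a maximum-contrast test at $p$.
>
> (b) Suppose a highly private test is invariant at every $p\in\mathcal N$, and that $p\mapsto\beta_p(h)$ is continuous for each $h$. Then there is a single highly private test that, at every $p\in\mathcal N$, is admissible and dominates the given test.

Admissibility here is relative to all highly private tests, including those that are not invariant. Part (b) shows that the improvement does not require knowledge of the margins. A vanishing fraction of the privacy budget suffices to locate them.

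### 2.3 | Tests computed from a released table

A curator often publishes one release for use by many analysts. Call two tests computed from the same release *nested* if, in some order, the probability that the first rejects and the second does not tends to zero under every $p+h/\sqrt n$. One statistic used at two significance levels gives nested tests.

A *one-sided McNemar-type test* based on (2) rejects when

$$u_i-u_j>n(p_i-p_j)+b\sqrt n \tag{4}$$

for some cells $i\ne j$ and some constant $b$.

> **Theorem 3.** Fix $p\in\mathcal S_d$. All null models below are smooth and contain $p$.
>
> (a) Suppose more than $d(d-1)$ tests are computed from one highly private release, and each is invariant and admissible at $p$ for its own null model. Then two of them are nested. The number $d(d-1)$ cannot be lowered.
>
> (b) Suppose the highly private release is $x+z_n$, where $z_n$ is independent of the data and has any distribution. A nontrivial test computed from it that is invariant and admissible at $p$ has the local power of (3) with a single contrast $g$.
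>
> (c) Suppose the release is (2). The test (4) is admissible at $p$ whenever $e_i-e_j\perp T_p$. If a nontrivial test computed from (2), invariant or not, does not have the local power of any test (4), then some highly private test has the same local power on $T_p$ and strictly greater local power at every $h\notin T_p$.

Part (b) covers Laplace, integer-valued and correlated noise, followed by any post-processing. In particular, it covers noise-added tables that are adjusted to have total $n$, such as the rank-deficient mechanism of Kim et al. (2023). Jung and Kwak (2024) raised testing from such tables as an open direction.

Part (a) also limits confidence regions, which test many null values from one release. Admissibility for the moving null value $p+a/\sqrt n$ is defined as before, with $\{a\}$ in place of $T_p$.

> **Corollary 1.** Let $a_1,\dots,a_m\in V$ be distinct, and let $m$ tests be computed from one highly private release. Suppose the $k$th test is admissible for the null value $p+a_k/\sqrt n$, with local power equal to $\alpha$ at $a_k$ and greater than $\alpha$ elsewhere. Then $m\le d(d-1)$.

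## 3 | EXAMPLES

### 3.1 | Existing tests

> **Corollary 2.** Consider the tests of Jung and Kwak (2024) at a nominal level $\alpha\in(0,1)$. Their one-sided test for paired proportions is admissible at every null point in $\mathcal S_4$. Each of their GOF and independence tests is strictly dominated, at all null points in $\mathcal S_d$ simultaneously, by a single highly private test.

Moving the noise from the table to the statistic is not enough for admissibility. For GOF with $d\ge3$, consider any highly private test that adds Gaussian noise of fixed variance to the square root of Pearson's statistic and uses a fixed critical value. The gradients of this statistic fill the boundary of an ellipsoid in $V$, whereas $\mathcal G_p$ is the boundary of a polytope. By Theorem 1 and Lemma 2, the test is inadmissible.

### 3.2 | Admissible replacements

For GOF, take $\mathcal G=\mathcal G_p$ and $c(g)=\kappa(g^\top\Sigma_pg)^{1/2}$ in (3), where $\Sigma_p=\operatorname{diag}(p)-pp^\top$ and $\kappa>0$. Without the noise, this is Pearson's test with critical value $\kappa^2$. With the noise, it is admissible by Theorem 1. Its statistic is the signed $\|\cdot\|$-distance from $x$ to the boundary of Pearson's acceptance region, a continuous form of the distance score of Johnson and Shmatikov (2013).

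A second choice applies to every smooth null model. Define

$$D_n(x)=\inf_{q\in\mathcal N}\|x-nq\|,\qquad \rho_p(y)=\min_{t\in T_p}\|y-t\|.$$

Let $c_\alpha(p)$ be the upper $\alpha$ quantile of $\mu_0\rho_p(Y)+Z$, where $Y\sim N(0,\Sigma_p)$.

To estimate $p$, add independent $N(0,2n^{1/4}/\mu_n^2)$ noises to the cells, round to integers and divide by $n$. The result $\tilde p$ is $n^{-1/8}\mu_n$-GDP. Put

$$E_n=\{q\in\mathcal N:|q-\tilde p|\le n^{-1/3}\}. \tag{5}$$

> **Corollary 3.** Choose $\hat p\in E_n$ as a function of $\tilde p$, and accept if $E_n$ is empty. Otherwise reject when
> $$(1-n^{-1/4})^{1/2}\mu_nD_n(x)+Z>c_\alpha(\hat p).$$
> This test is highly private. At every $p\in\mathcal N$ it has limiting level $\alpha$ and is admissible.

The difference in power can be large. Take a uniform null on an even number of cells, and let $h_i=\pm2\lambda/(d\mu_0)$ with balanced signs. As $\mu_0\to0$, the local power of this test tends to $\Phi\{\lambda-\Phi^{-1}(1-\alpha)\}$. That of Pearson's statistic applied to (2) tends to the power of a $\chi^2_d$ test with noncentrality $2\lambda^2/d$. For $d=20$, $\alpha=0.05$ and $\lambda=3$, these limits are about $0.91$ and $0.07$.

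## 4 | DISCUSSION

In the high-privacy regime, choosing an admissible GOF test, or an admissible invariant test of independence, amounts to choosing the contrasts and offsets in (3). The Gaussian-perturbed table is extremal in one respect: it supports as many non-nested admissible invariant tests as any release can. Those tests are all one-sided comparisons of two cells. A curator who knows that an omnibus test is the main purpose of a release can therefore gain power by publishing a statistic of the form (3) instead.

The results concern local limits, with $d$ fixed and all cell probabilities positive. They do not assert finite-sample domination or uniformity over the null model. The admissible dominating test in Theorems 1 and 2 is obtained by compactness, and the explicit tests of Section 3.2 are not claimed to dominate the $\chi^2$ tests at every alternative. We leave open the classification of non-invariant tests of composite hypotheses, whose classical counterpart was studied by Matthes and Truax (1967), and the corresponding questions under pure DP.

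## APPENDIX A: PROOFS AND TECHNICAL DETAILS

### A.0.1 | The limiting problem

Let $\mathcal T$ consist of the functions $\psi=\Phi\circ f$ on $V$ such that either $f\equiv\pm\infty$ or

$$|f(y)-f(y')|\le\mu_0\|y-y'\|\qquad\text{for all }y,y'\in V. \tag{A1}$$

For locally Lipschitz $f$, condition (A1) is equivalent to $\operatorname{osc}(\nabla f)\le\mu_0$ almost everywhere, with the gradient taken in $V$. The set $\mathcal T$ is convex, because each $\Theta_\mu$ is concave. By the Arzelà–Ascoli theorem, it is compact and metrizable under locally uniform convergence.

The vector $Y\sim N(0,\Sigma_p)$ is nondegenerate on $V$. Put

$$\beta_p(h;\psi)=E\,\psi(Y+h).$$

This is jointly continuous in $(p,h,\psi)$. By completeness of the Gaussian shift family, $\beta_p(\cdot\,;\psi)$ determines $\psi$.

> **Lemma 1.** The rejection probability of a highly private test, given the table $x$, equals $\psi_n\{(x-np)/\sqrt n\}$ for some $\psi_n\in\mathcal T$. Along any subsequence on which $\psi_n\to\psi$, its power under $p+h/\sqrt n$ tends to $\beta_p(h;\psi)$. Every $\psi\in\mathcal T$ arises as the limit of a highly private test.

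*Proof.* The rejection probability $\phi_n(x)$ is an average over the orderings of the records. Permuting two neighbouring datasets in the same way and applying Jensen's inequality shows that $\phi_n$ satisfies (1). Hence either $\phi_n$ is identically $0$ or $1$, or

$$|\Phi^{-1}\phi_n(x)-\Phi^{-1}\phi_n(x')|\le\mu_n\|x-x'\|.$$

In the latter case, $\Phi^{-1}\phi_n$ satisfies (A1) on the rescaled tables and extends to $V$ with the same Lipschitz constant. The multinomial central limit theorem gives the second claim. For the third, reject with probability $\psi\{(x-np)/\sqrt n\}$. □

A test therefore has a local power at $p$ exactly when $\psi_n$ converges. We call $\psi$ its *limit*. The test is invariant exactly when $\psi(y+t)=\psi(y)$ for all $t\in T_p$. Domination and admissibility may thus be studied within $\mathcal T$. Since the rescaled tables become dense in $V$, linear identities and inequalities between rejection probabilities pass to the limits.

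Let $\mathcal A_p\subset\mathcal T$ be the set of limits of the tests (3), for which

$$f(y)=\mu_0\sup_{g\in\mathcal G}\{g^\top y-c(g)\}.$$

Say that $\psi=\Phi\circ f$ has *slack* if $f$ is finite and, for some $\delta>0$, $\operatorname{osc}(\nabla f)\le\mu_0-\delta$ almost everywhere on a nonempty open set.

> **Lemma 2.** (i) For finite $f$, we have $\Phi\circ f\in\mathcal A_p$ if and only if, for every $y\in V$, some $g\in\mathcal G_p$ satisfies
> $$f(y')\ge f(y)+\mu_0g^\top(y'-y)\qquad\text{for all }y'\in V. \tag{A2}$$
> For continuous $f$, it suffices to check a dense set of $y$. The set $\mathcal A_p$ is closed, and its members have no slack.
>
> (ii) The average of two distinct members of $\mathcal T$ has slack.

*Proof.* (i) If $\Phi\circ f\in\mathcal A_p$, take contrasts that approach the supremum at $y$. Any limit point in the compact set $\mathcal G_p$ satisfies (A2). Conversely, (A2) expresses $f$ as a supremum of affine functions of the required form. Compactness of $\mathcal G_p$ also shows that (A2) passes to limits in $y$ and in $f$. Finally, (A2) gives $\operatorname{osc}(\nabla f)=\mu_0$ wherever $f$ is differentiable.

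(ii) The function $\omega=\varphi\circ\Phi^{-1}$, with $\omega(0)=\omega(1)=0$, is strictly concave on $[0,1]$. Let $\psi=(\psi_1+\psi_2)/2=\Phi\circ f$. Then $f$ is finite and $\nabla\psi=\omega(\psi)\nabla f$. On a small closed ball where $\psi_1\ne\psi_2$, there is $\delta>0$ such that, almost everywhere,

$$\operatorname{osc}(\nabla\psi)\le\tfrac{\mu_0}2\{\omega(\psi_1)+\omega(\psi_2)\}\le(\mu_0-\delta)\,\omega(\psi).\qquad\square$$

### A.0.2 | Gaussian isotonic regression preserves convexity

Let $\gamma_m$ be the standard Gaussian measure on $\mathbb R^m$, with $m\ge2$, and let $w_1,\dots,w_r$ be nonzero vectors. Let $\mathcal K_j\subset L^2(\gamma_m)$ be the closed convex cone of functions having a version that is nondecreasing in the direction $w_j$ on almost every line. Write $\Pi_j$ for the metric projection onto $\mathcal K_j$, and $\Pi$ for the projection onto $\mathcal K=\bigcap_j\mathcal K_j$.

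> **Lemma 3.** If $L\in L^2(\gamma_m)$ is convex, then $\Pi L$ has a finite convex version.

This is a constrained analogue of the convexity theorem of Chambolle et al. (2013) for variational problems in Gauss space. We give an elementary proof. It uses the result of Sampford (1953) that $\nu(s)=\varphi(s)/\{1-\Phi(s)\}$ is convex.

*Proof.* Let $\mathcal H$ be the cone of finite convex functions in $L^2(\gamma_m)$. It is closed, because convex functions that converge on a dense set converge locally uniformly to a convex function (Rockafellar, 1970, Theorem 10.8).

*Step 1: a formula for one direction.* Let $r=1$. Rotate so that $w_1$ points along the first coordinate, and write points as $(s,y)$.

Every member of $\mathcal H$ is an increasing $L^2$ limit of maxima of finitely many affine functions. Therefore the functions

$$L=\delta\log\sum_k e^{\ell_k/\delta}+\delta|\cdot|^2,$$

with $\delta>0$ and finitely many affine $\ell_k$, are dense in $\mathcal H$. Since $\Pi$ is continuous, it suffices to treat such an $L$. It is smooth and strongly convex, and each derivative of order at least two is bounded. This justifies the differentiations and integrations by parts below. Subscripts on $L$ denote partial derivatives.

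For fixed $y$, the derivative $L_s$ increases from $-\infty$ to $\infty$. So the function $b\mapsto\int_{-\infty}^bL_s\Phi\,ds$ first decreases from zero and then increases to infinity. It has a unique zero $b=b(y)$, at which $L_s(b,y)>0$. By the implicit function theorem, $b(y)$ is smooth. With $a(y)=L(b(y),y)$, integration by parts gives

$$\int_{-\infty}^{b}\{L(s,y)-a(y)\}\varphi(s)\,ds=-\int_{-\infty}^{b}L_s\Phi\,ds=0. \tag{A3}$$

Put $L^*(s,y)=L(\max\{s,b(y)\},y)$, which is nondecreasing in $s$. On $(-\infty,b)$, the function $L-a$ changes sign once, from positive to negative, say at $s_1$. For any nondecreasing $U\in L^2(\gamma_1)$, (A3) gives

$$\int(L-L^*)U\varphi\,ds=\int_{-\infty}^b(L-a)\{U-U(s_1)\}\varphi\,ds\le0,$$

with equality for $U=L^*(\cdot,y)$. Thus $L^*$ is the projection of $L$ on each line, and $L^*=\Pi L$ by Fubini's theorem. Moreover,

$$L^*(s,y)=\max\Big\{a(y),\ \min_{s'\ge s}L(s',y)\Big\}.$$

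The second term is jointly convex, being a partial minimum of a convex function over a convex set. It remains to show that $a$ is convex.

*Step 2: convexity of $a$.* Restrict $y$ to a line and treat it as a scalar. Differentiating (A3) gives

$$\int_{-\infty}^b(L_y-a')\varphi\,ds=0. \tag{A4}$$

Let $\Delta=L_y(b,y)-a'$. Differentiating $a=L(b,y)$ gives $b'=-\Delta/L_s(b,y)$. Differentiating (A4) now yields

$$\Phi(b)\,a''=\int_{-\infty}^bL_{yy}\varphi\,ds-\frac{\varphi(b)\Delta^2}{L_s(b,y)}. \tag{A5}$$

Let $F(s)=s\Phi(s)+\varphi(s)$, so that $F>0$ and $F'=\Phi$. Integrating by parts, and using (A4) and (A3) respectively,

$$\int_{-\infty}^bL_{sy}\Phi\,ds=\Phi(b)\Delta,\qquad \int_{-\infty}^bL_{ss}F\,ds=L_s(b,y)F(b).$$

The function $R=\Phi^2/(\varphi F)$ satisfies $1/R(s)=\nu'(-s)$, so it is nondecreasing by Sampford's result. Convexity of $L$ gives $L_{sy}^2\le L_{ss}L_{yy}$. By the Cauchy–Schwarz inequality,

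$$\begin{aligned}
\Phi(b)^2\Delta^2&\le\int_{-\infty}^bL_{yy}\varphi\,ds\int_{-\infty}^bL_{ss}RF\,ds\\
&\le R(b)F(b)L_s(b,y)\int_{-\infty}^bL_{yy}\varphi\,ds.
\end{aligned}$$

Since $R(b)F(b)=\Phi(b)^2/\varphi(b)$, the right side of (A5) is nonnegative. Hence each $\Pi_j$ maps $\mathcal H$ into itself.

*Step 3: several directions.* We use the approximation of Browder (1967). For $0<\varepsilon<1$, the map

$$U\mapsto\varepsilon L+\frac{1-\varepsilon}{r}\sum_j\Pi_jU$$

is a contraction of $L^2(\gamma_m)$ that preserves $\mathcal H$. Its fixed point $U_\varepsilon$ therefore lies in $\mathcal H$. The fixed-point equation says that $U_\varepsilon$ minimizes the differentiable convex functional

$$\varepsilon\|U-L\|_{L^2}^2+\frac{1-\varepsilon}{r}\sum_j\operatorname{dist}(U,\mathcal K_j)^2.$$

Comparison with $U=\Pi L$ shows that $\|U_\varepsilon-L\|_{L^2}\le\|\Pi L-L\|_{L^2}$, and that $\operatorname{dist}(U_\varepsilon,\mathcal K_j)\to0$ as $\varepsilon\to0$. By weak lower semicontinuity, a weak limit point of $U_\varepsilon$ lies in $\mathcal K$ and is at least as close to $L$ as $\Pi L$. It must equal $\Pi L$. The closed convex set $\mathcal H$ is weakly closed, so $\Pi L\in\mathcal H$. □

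### A.0.3 | Proof of Theorem 1 and Theorem 2(a)

Theorem 1 is the case $T_p=\{0\}$ of Theorem 2(a). We first identify the Bayes tests.

> **Lemma 4.** Let $h_1,\dots,h_K\in V\setminus T_p$, and let $\lambda_0,\dots,\lambda_K\ge0$ be not all zero. The functional
> $$\psi\mapsto\sum_{l=1}^K\lambda_l\beta_p(h_l;\psi)-\lambda_0\beta_p(0;\psi)$$
> has a unique maximizer among the invariant members of $\mathcal T$, and this maximizer belongs to $\mathcal A_p$.

*Proof.* Choose a linear surjection $B:V\to\mathbb R^k$ with kernel $T_p$ such that $BY$ is standard normal. Invariant members of $\mathcal T$ have the form $\Phi\circ\bar f\circ B$. Every $h\in V$ is a nonnegative combination of the vectors $e_i-e_j$ with total weight $\|h\|$. Hence membership in $\mathcal T$ is equivalent to

$$\bar f(y+sv_{ij})\ge\bar f(y)-s\quad(s\ge0,\ i\ne j),\qquad v_{ij}=B(e_i-e_j)/\mu_0. \tag{A6}$$

Condition (A6) says that the indicator of $A=\{(y,z):\bar f(y)+z>0\}$ is nondecreasing in every direction $(v_{ij},1)$. The functional equals $\int_AL\,d\gamma_{k+1}$, where

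$$L(y,z)=\sum_{l=1}^K\lambda_l\exp\{(Bh_l)^\top y-|Bh_l|^2/2\}-\lambda_0.$$

This function is convex and real analytic. It is not identically zero, since each $Bh_l\neq0$.

Apply Lemma 3 with the directions $(v_{ij},1)$, and let $L^*=\Pi L$. Being convex, $L^*$ is continuous, so it is monotone along every line in these directions. It is also nondecreasing in $z$, because $(0,1)$ is the average of $(v_{ij},1)$ and $(v_{ji},1)$. Therefore

$$A^*:=\{L^*>0\}=\{(y,z):\bar f^*(y)+z>0\},\qquad \bar f^*(y)=-\sup\{z:L^*(y,z)\le0\}.$$

The function $\bar f^*$ satisfies (A6), so it is finite everywhere or identically $\pm\infty$. In the finite case it is convex, since $\{L^*\le0\}$ is a convex set.

Next we use a standard level-set property of isotonic regression (Robertson et al., 1988). For every set $A$ as above,

$$\int_AL\,d\gamma_{k+1}\le\int_AL^*\,d\gamma_{k+1}\le\int_{A^*}L^*\,d\gamma_{k+1}=\int_{A^*}L\,d\gamma_{k+1}.$$

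The first inequality holds because $\langle L-L^*,U\rangle\le0$ for all $U\in\mathcal K$. For the equality, let $\zeta_\varepsilon(t)=\min(t_+/\varepsilon,1)$. Both functions $L^*\pm\varepsilon\zeta_\varepsilon(L^*)$ lie in $\mathcal K$, so $\langle L-L^*,\zeta_\varepsilon(L^*)\rangle=0$. Letting $\varepsilon\to0$ gives the equality. Thus $f^*=\bar f^*\circ B$ defines a maximizer.

No maximizer has slack. Otherwise, there is a ball in $\mathbb R^k$ on which the slack inequality holds and $L$ has a constant nonzero sign. Adding to $\bar f$ a small smooth bump of that sign, supported in the ball, preserves (A6) and increases the functional. Lemma 2(ii) now gives uniqueness, since the average of two maximizers is a maximizer.

If $f^*\equiv\pm\infty$, the maximizer is in $\mathcal A_p$. Suppose $f^*$ is finite. The gradient of a convex function is continuous on the dense set where it exists (Rockafellar, 1970, Theorem 25.5). Absence of slack therefore forces $\operatorname{osc}(\nabla f^*)=\mu_0$ on that set. Invariance gives $\nabla f^*\perp T_p$. So (A2) holds on a dense set, and Lemma 2(i) applies. □

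*Every invariant test is dominated by a member of $\mathcal A_p$.* We approximate by Bayes tests, as in Wald (1950). Let $\psi_0$ be the limit of the given test, and let $h_1,h_2,\dots$ be dense in $V\setminus T_p$. For invariant $\psi\in\mathcal T$, define

$$r_0(\psi)=\beta_p(0;\psi_0)-\beta_p(0;\psi),\qquad r_l(\psi)=\beta_p(h_l;\psi)-\beta_p(h_l;\psi_0).$$

For fixed $K$, the vectors $(r_0,\dots,r_K)$ form a compact convex set that contains zero. By the minimax theorem, the game with payoff $\sum_{l=0}^K\lambda_lr_l(\psi)$, maximized in $\psi$ and minimized over probability vectors $\lambda$, has a saddle point $(\psi_K,\lambda)$ with nonnegative value. It follows that $r_l(\psi_K)\ge0$ for all $l\le K$. By Lemma 4, $\psi_K\in\mathcal A_p$.

Let $\psi^*$ be a limit point of $(\psi_K)$. Then $\psi^*\in\mathcal A_p$ and $r_l(\psi^*)\ge0$ for every $l$. Continuity in $h$ gives the required inequality outside $T_p$, and invariance gives it on $T_p$.

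*Every member of $\mathcal A_p$ is admissible.* We adapt the tilting argument of Stein (1956). Let $f=\mu_0\sup_{g\in\mathcal G}\{g^\top y-c(g)\}$, and suppose that $\Phi\circ\tilde f\in\mathcal T$ dominates $\Phi\circ f$. We do not assume that $\tilde f$ is invariant.

Fix $g\in\mathcal G$, and write $\ell(y)=\mu_0\{g^\top y-c(g)\}=a^\top y-b$. Choose $i,j$ with $g_i-g_j=1$, and put $v=(e_i-e_j)/\mu_0$. For $t>0$,

$$\ell(y+tv)=\ell(y)+t,\qquad \tilde f(y+tv)\le\tilde f(y)+t.$$

Let $W=a^\top Y+Z$, which has variance $s^2=a^\top\Sigma_pa+1$, and let $h_t=t(\Sigma_pa+v)$. Since $a^\top h_t=ts^2>0$ and $a\perp T_p$, we have $h_t\notin T_p$.

The pair $(Y+t\Sigma_pa,Z+t)$ has likelihood ratio $e^{tW-t^2s^2/2}$ with respect to $(Y,Z)$. Therefore

$$\begin{aligned}
1-\beta_p(h_t;\Phi\circ\tilde f)&\ge P\{\tilde f(Y+t\Sigma_pa)+Z+t\le0\}=e^{-t^2s^2/2}E\big[e^{tW};\,\tilde f(Y)+Z\le0\big],\\
1-\beta_p(h_t;\Phi\circ f)&\le P\{\ell(Y+t\Sigma_pa)+Z+t\le0\}\le e^{-t^2s^2/2}e^{tb}.
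\end{aligned}$$

Domination gives $E[e^{t(W-b)};\tilde f(Y)+Z\le0]\le1$ for all $t>0$. Letting $t\to\infty$ yields

$$P\{\tilde f(Y)+Z\le0<\ell(Y)+Z\}=0.$$

By continuity, $\tilde f\ge\ell$. Since $g$ was arbitrary, $\tilde f\ge f$. The inequality $\beta_p(0;\Phi\circ\tilde f)\le\beta_p(0;\Phi\circ f)$ then forces $\tilde f=f$. □

### A.0.4 | Proof of Theorem 2(b)

Let $\beta_p(h)$ be the local power of the given test. Let $\mathcal D_p$ be the set of $T_p$-invariant $\psi\in\mathcal T$ satisfying

$$\beta_p(0;\psi)=\beta_p(0),\qquad \beta_p(h;\psi)\ge\beta_p(h)\quad\text{for all }h\in V.$$

By continuity in $h$, these are exactly the invariant limits that dominate the given test at $p$. Each $\mathcal D_p$ is nonempty and convex. The graph $\{(p,\psi):\psi\in\mathcal D_p\}$ is closed in $\mathcal N\times\mathcal T$, because $T_p$ and $\beta_p(h)$ vary continuously with $p$.

Fix a probability measure $\Lambda$ with full support on $V$, and define the continuous function

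$$J(p,\psi)=\int\beta_p(h;\psi)\,\Lambda(dh).$$

Every maximizer of $J(p,\cdot)$ over $\mathcal D_p$ lies in $\mathcal A_p$. Otherwise, part (a) would give a member of $\mathcal D_p$ with a larger value of $J$. The average of two distinct maximizers would be a maximizer with slack, contrary to Lemma 2. So there is a unique maximizer $\psi_p^*\in\mathcal A_p$. We construct one test whose limit is $\psi_p^*$ at every $p$.

Release $\tilde p$ and form the set $E_n$ in (5). If $E_n$ is empty or not compact, accept. Otherwise, choose $(\hat p,\hat\psi)$ to maximize $J(q,\psi)$ over $q\in E_n$ and $\psi\in\mathcal D_q$. Since $\tilde p$ takes countably many values, the choice is measurable. Write $\hat\psi=\Phi\circ\hat f$, and reject when

$$(1-n^{-1/4})^{1/2}\,\hat f\{(x-n\hat p)/\sqrt n\}+Z>0.$$

By composition, this test is $\mu_n$-GDP.

Under $p+h/\sqrt n$, we have $\tilde p-p=O_P(n^{-3/8})$. Hence $p\in E_n$ with probability tending to one. On this event, for large $n$, the set $E_n$ is compact because an embedded manifold is locally closed. Also,

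$$|\hat p-p|\le2n^{-1/3},\qquad J(\hat p,\hat\psi)\ge J(p,\psi_p^*).$$

Consider any sequence of pairs in the graph that satisfies these two inequalities. Each of its limit points has the form $(p,\psi)$ with $\psi\in\mathcal D_p$ and $J(p,\psi)\ge J(p,\psi^*_p)$, so $\psi=\psi_p^*$. By compactness, $\hat\psi\to\psi_p^*$ in probability.

On the same event, $p-\hat p$ lies within $O(n^{-2/3})$ of $T_{\hat p}$, since $\mathcal N$ is $C^2$. Invariance and (A1) give

$$\hat f\{(x-n\hat p)/\sqrt n\}=\hat f\{(x-np)/\sqrt n\}+O(n^{-1/6}).$$

The rejection probability therefore tends to $\beta_p(h;\psi_p^*)$. □

### A.0.5 | Proof of Theorem 3 and Corollary 1

*Part (a).* A trivial test is nested with every other test, so assume that all limits are nontrivial. By Theorem 2(a), each limit $\Phi\circ f$ satisfies (A2) with contrasts of oscillation one. Applying this at $y=0$, together with (A1), gives an ordered pair $i\ne j$ such that

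$$f(v)=f(0)+1,\qquad v=(e_i-e_j)/\mu_0.$$

There are only $d(d-1)$ ordered pairs. So two limits $\psi_1$ and $\psi_2$ share the same $v$. Label them so that $\psi_1(0)\le\psi_2(0)$.

The decisions 'both reject', 'at least one rejects' and 'only the first rejects' are computed from the same release, so they are highly private tests. Every subsequence has a further subsequence on which they have limits $\psi_\wedge$, $\psi_\vee$ and $\psi_1-\psi_\wedge$, all in $\mathcal T$. These satisfy $\psi_\wedge+\psi_\vee=\psi_1+\psi_2$. Hence

$$\begin{aligned}
\Theta_1(\psi_1(0))+\Theta_1(\psi_2(0))&=\psi_\wedge(v)+\psi_\vee(v)\\
&\le\Theta_1(\psi_\wedge(0))+\Theta_1(\psi_\vee(0)).
\end{aligned}$$

We also have $\psi_\wedge(0)\le\psi_1(0)\le\psi_2(0)\le\psi_\vee(0)$, and the outer and inner pairs have equal sums. Strict concavity of $\Theta_1$ forces $\psi_\wedge(0)=\psi_1(0)$. A member of $\mathcal T$ that vanishes at one point vanishes identically, so $\psi_1-\psi_\wedge\equiv0$. The two tests are therefore nested.

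For sharpness, take the $d(d-1)$ tests (4) with $b=0$. By part (c), they are admissible for $\mathcal N=\{p\}$. Their rejection regions are half-spaces, none of which contains another, and $(u-np)/\sqrt n$ has a nondegenerate Gaussian limit. So no two are nested.

*Part (b).* By Theorem 2(a), the limit is $\Phi\circ f$ with $f=\mu_0\sup_{g\in\mathcal G}\{g^\top y-c(g)\}$ finite. Fix $w\in V$, and choose integer vectors $w_n\in V$ with $w_n/\sqrt n\to w$.

For $k=0,1,\dots,d(d-1)$, apply the given decision rule to $x+z_n+kw_n$. These tests all use the same release. Because the noise is additive and independent of the data, their limits are $\Phi\{f(\cdot+kw)\}$. Each limit satisfies (A2), which is all that the proof of part (a) requires.

Two of these tests are therefore nested. So for some nonzero integer $k$, we have $f(y+kw)\le f(y)$ for all $y$. Iterating shows that $f(lkw)\le f(0)$ for all positive integers $l$. Hence $k\,g^\top w\le0$ for every $g\in\mathcal G$.

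Suppose $\mathcal G$ contained distinct vectors $g$ and $g'$. They have equal oscillation, so neither is a positive multiple of the other. Then $w=g/|g|-g'/|g'|$ satisfies $g^\top w>0>g'^\top w$, a contradiction.

*Part (c).* Put $g=(e_i-e_j)/2$. Then $\operatorname{osc}(g)=1$ and $g^\top z\sim N(0,\mu_n^{-2})$. So (4) is a maximum-contrast test when $g\perp T_p$, and it is admissible.

Now let $\psi=\Phi\circ f$ be the limit of any nontrivial test based on (2). Let $\tau_n(w)$ be its rejection probability when $u=np+\sqrt n\,w$. If $\tau$ is a weak-* limit point of $(\tau_n)$ in $L^\infty(\mathbb R^d)$, then

$$\psi(y)=E\,\tau(y+\sigma G),\qquad G\sim N_d(0,\mathbf I_d).$$

In particular, $\psi$ is smooth. With $\xi_{ij}=(G_i-G_j)/\sqrt2$, the Neyman–Pearson lemma gives

$$\partial_{e_i-e_j}\psi(0)=\mu_0E\{\xi_{ij}\tau(\sigma G)\}\le\mu_0\,\omega(\psi(0)).$$

Equality requires $\tau(\sigma G)$ to be, almost surely, the indicator that $\xi_{ij}$ exceeds a constant. In that case, the test has the local power of (4). Otherwise all these inequalities are strict, so $\operatorname{osc}(\nabla f)\le\mu_0-\delta$ near the origin for some $\delta>0$.

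Let $\chi\ge0$ be a nonzero smooth function with compact support in that neighbourhood. Define $\langle h,y\rangle_p=\sum_ih_iy_i/p_i$, and let $w_1,\dots,w_k$ be a basis of the orthogonal complement of $T_p$ in $V$ for this inner product. Write $\varphi_p$ for the density of $Y$ on $V$. For small $\eta>0$, the slack ensures that

$$\psi_\eta=\psi+\frac{\eta}{\varphi_p}\sum_{l=1}^k\partial_{w_l}^2\chi$$

belongs to $\mathcal T$. Integrating by parts twice gives

$$\beta_p(h;\psi_\eta)-\beta_p(h;\psi)=\eta\sum_{l=1}^k\langle h,w_l\rangle_p^2\int_V\chi(y)\,e^{\langle h,y\rangle_p-\langle h,h\rangle_p/2}\,dy.$$

This is zero on $T_p$ and positive elsewhere. Lemma 1 turns $\psi_\eta$ into a highly private test. □

*Proof of Corollary 1.* Translations preserve both $\mathcal T$ and (A2). By Theorem 1, the limits of the $m$ tests, which are nontrivial, therefore satisfy (A2). If $m>d(d-1)$, the proof of Theorem 3(a) gives $\psi_k\le\psi_l$ for some $k\ne l$. Then $\alpha<\beta_p(a_l;\psi_k)\le\beta_p(a_l;\psi_l)=\alpha$, a contradiction. □

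### A.0.6 | Proof of Corollaries 2 and 3

*Proof of Corollary 2.* The paired test rejects when

$$\frac{u_{12}-u_{21}}{(u_{12}+u_{21}+2n\sigma^2)^{1/2}}>\Phi^{-1}(1-\alpha).$$

Its denominator, divided by $\sqrt n$, converges in probability to a positive constant. So it has the local power of (4). The null model is $p_{12}=p_{21}$, and hence $e_{12}-e_{21}\perp T_p$. Theorem 3(c) gives admissibility.

Each GOF or independence statistic has the form $n\sum_i(u_i/n-\hat\pi_i)^2/\hat\pi_i$. Near $\mathcal N$, the fitted vector $\hat\pi$ is a smooth function of $u/n$, and it equals $u/n$ whenever $u/n\in\mathcal N$. By Taylor expansion, the statistic is

$$Q_p\{(u-np)/\sqrt n\}+o_P(1),$$

where $Q_p$ is a nonzero positive semidefinite quadratic form that vanishes on $T_p$ and is continuous in $p$. The critical value is a quantile of a weighted sum of $\chi^2_1$ variables, with weights continuous in the fitted probabilities. It converges in probability to a positive constant $b_p$ that is continuous in $p$.

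The limit of the test is thus $\psi(y)=P\{Q_p(y+\sigma G)>b_p\}$. This is nontrivial, invariant, continuous in $p$ and even in $y$. The limit of a test (4) is never even, so Theorem 3(c) gives inadmissibility at every $p$. The test supplied by Theorem 2(b) is admissible at every $p$, so its domination is strict at each of them. □

*Proof of Corollary 3.* The statistic $D_n$ has sensitivity at most one, so privacy follows by composition. Under $p+h/\sqrt n$, the set $E_n$ is nonempty with probability tending to one, and $\hat p\to p$ in probability. The quantile $c_\alpha$ is continuous in $p$.

On bounded sets, $\sqrt n(\mathcal N-p)$ converges to $T_p$. Hence

$$D_n(x)/\sqrt n=\rho_p\{(x-np)/\sqrt n\}+o_P(1).$$

The limit of the test is therefore $\Phi\{\mu_0\rho_p(y)-c_\alpha(p)\}$, whose local power on $T_p$ is $\alpha$. Norm duality gives $\rho_p(y)=\max_{g\in\mathcal G_p}g^\top y$. So this limit belongs to $\mathcal A_p$, and Theorem 2(a) gives admissibility. □
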